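\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\gap}{\mathrm{gap}_{\textsc{dc}}}
\newcommand{\dcfw}{\textsc{Dc-Fw}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\title{Projection-Free DC Optimization with a Concave Part of Fixed Rank $k\ge5$:\\ A Nearly Tight Deterministic Oracle Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing a smooth convex function minus a Lipschitz, possibly nonsmooth, convex function over a compact convex set that is accessed through a linear minimization oracle (LMO). The \dcfw{} method of Maskan, Hou, Sra and Yurtsever reaches DC gap $\epsilon$ with $O(\epsilon^{-1})$ subgradient calls and $O(\epsilon^{-2})$ LMO calls. We determine how far the LMO count can be reduced when the subtracted function depends on only $k$ known linear forms and the ambient dimension is unrestricted. For every fixed $k\ge5$ and every subgradient budget $S\ge\epsilon^{-(k-1)/(k+1)}$, the deterministic LMO complexity is
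\[
\epsilon^{-2(k+1)/(k+3)}+\epsilon^{-2}S^{-2/(k-1)},
\]
up to logarithmic factors in the two counts. Bounded rank therefore lowers the LMO exponent, but only by $4/(k+3)$. Moreover, for these ranks no deterministic method is nearly optimal for both oracles at once, in contrast to conditional gradient sliding for convex problems. The lower bound holds for a known convex quadratic minus a polyhedral function, with no span or feasibility restriction on the queries.
\end{abstract}

\section{Introduction}

We ask how many oracle calls a projection-free method needs for the difference-of-convex (DC) problem
\begin{equation}\label{eq:problem}
\min_{x\in\D}\quad\phi(x):=f(x)-g(x),\qquad g(x)=h(Ax).
\end{equation}
Here $\D\subset\R^n$ is compact and convex, $f$ is convex and smooth, $h:\R^k\to\R$ is convex and Lipschitz, and $A\in\R^{k\times n}$. We call $k$ the \emph{rank} of the concave part. We keep $k$ fixed and let $n$ be arbitrary.

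\citet{maskan} solve general DC problems by running Frank-Wolfe (FW) inside the DC Algorithm (DCA). Their method, \dcfw{}, reuses each subgradient of $g$ for many FW steps. It needs $O(\epsilon^{-1})$ subgradients and $O(\epsilon^{-2})$ calls to the linear minimization oracle (LMO). When $g$ is absent, $O(\epsilon^{-1})$ LMO calls suffice.

The rank measures where a problem lies between these two cases. It is small when a convex loss is combined with concave costs on a few aggregate quantities, or with the minimum of a few linear costs. One might hope that a bounded number of concave directions costs only a logarithmic factor over the convex rate. One might also hope that reusing subgradients makes both oracle counts optimal together. We show that both hopes fail for deterministic methods once $k\ge5$, and we find the exact exponents.

\subsection{Summary of Contributions}

Our bounds are expressed through the quantity
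\begin{equation}\label{eq:curve}
N_k(S,\epsilon):=\epsilon^{-2(k+1)/(k+3)}+\epsilon^{-2}S^{-2/(k-1)},\qquad S\ge\epsilon^{-(k-1)/(k+1)}.
\end{equation}
\begin{enumerate}[leftmargin=*]
\item For fixed $k\ge5$, every deterministic algorithm that reaches DC gap $\epsilon$ with $S$ subgradient calls needs $N_k(S,\epsilon)$ LMO calls in the worst case, up to logarithmic factors (Theorem~\ref{thm:lower}). The first term of \eqref{eq:curve} remains however large $S$ is. Hence the exponent $2$ of \dcfw{} is approached by problems of constant rank.

\item For fixed $k\ge2$, a variant of \dcfw{} attains \eqref{eq:curve}, with one logarithmic factor in each count (Corollary~\ref{cor:upper}). For $k\ge5$ the two bounds give a strict trade-off between the oracles.

\item The lower bound rests on two constructions. The first hides a convex function of $k$ variables inside a feasible set, so that reading it on a ball of relative radius $r$ costs order $r^{-2}$ LMO calls. The second is an adversary that reveals a nonconvex function at many accuracies while keeping its local minimum out of reach.
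\end{enumerate}

\section{Related Work}

We review work on DC programming, on the LMO model, and on stationary points in fixed dimension.

\subsection{DC Programming}

DCA is due to \citet{tao}. \citet{khamaru} analyzed a FW method for DC problems that takes a new subgradient at every step. The separate accounting of the two oracles and the gap measure that we use come from \citet{maskan}. Low-rank nonconvexity is a classical subject in global optimization \citep{vavasis92,konno}, and \citet{pirani} recently studied how the decomposition affects cutting-plane approximation. Our target is approximate criticality. Our algorithm uses the smoothing of a DC function by a difference of Moreau envelopes \citep{hu,sun}.

\subsection{Complexity of Linear Minimization}

For smooth convex problems in high dimension, FW makes $O(\epsilon^{-1})$ LMO calls, and this order is optimal for methods that combine LMO outputs \citep{jaggi,lan}. Conditional gradient sliding attains the optimal gradient and LMO counts simultaneously \citep{lanzhou}. For nonconvex problems, $O(\epsilon^{-2})$ bounds were proved by \citet{lacoste} and \citet{qu}. \citet{grimmer} prove lower bounds for deterministic LMO methods on strongly convex sets, with convex objectives. Our first construction builds on the sparsity argument of \citet{jaggi} and \citet{lan} and on the resisting oracles of \citet{ny}.

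\subsection{Stationary Points in Fixed Dimension}

\citet{vavasis93} showed that gradient descent can be improved in fixed dimension. \citet{bm} introduced \emph{cut and flow}, which alternates a grid search on a hyperplane with descent steps. It is a continuous relative of the separator method for local search \citep{llewellyn}. \citet{hz} settled the planar case, and two recent preprints prove further upper and lower bounds in fixed dimension \citep{recentA,recentB}.

Our algorithm adapts cut and flow. The exponent $(k-1)/(k+1)$ in \eqref{eq:curve} is the cut-and-flow exponent, with $\epsilon$ in the role of a squared gradient norm, and we claim no novelty for it. In these works the domain is known and every evaluation has unit cost. In our problem the domain is unknown and high-dimensional, and the cost of an evaluation depends on its accuracy. A lower bound must then cover every way of mixing rough and accurate evaluations. Our adversary uses a hierarchy of nested cubes, an idea from the three-dimensional angel game \citep{kutz,bl}, together with the regularization of \citet{ll}.

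\section{Frank-Wolfe for Low-Rank DC Functions}

Norms are Euclidean and $B(z,r)$ denotes a ball. Constants in $O(\cdot)$ depend only on $k$. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $L$-semiconcave if subtracting $\frac L2\norm{\cdot}^2$ makes it concave.

\begin{definition}[\citealp{maskan}]
The DC gap of $x\in\D$ is
\[
\gap(x):=\max_{y\in\D}\min_{v\in\partial g(x)}\big\{f(x)-f(y)-\ip{v}{x-y}\big\}.
\]
\end{definition}

\begin{definition}\label{def:model}
An instance of rank $k$ is a problem \eqref{eq:problem}, in any dimension $n$, in which $\D$ has diameter at most $1$, $f$ is convex and $1$-smooth on $\R^n$, $h$ is convex and $1$-Lipschitz on $\R^k$, and $A$ has orthonormal rows. An algorithm is given $A$ and a point $x_0\in\D$, and may evaluate $f$ and $\nabla f$ freely. A \emph{subgradient call} at any $z\in\R^k$ returns $h(z)$ and some element of $\partial h(z)$. An \emph{LMO call} returns some minimizer over $\D$ of a chosen linear function.

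An \emph{$(S,N)$-algorithm for accuracy $\epsilon$} is a deterministic algorithm that, on every such instance and for all valid oracle answers, makes at most $S$ subgradient calls and $N$ LMO calls and returns $x\in\D$ with $\gap(x)\le\epsilon$.
\end{definition}

A problem with diameter $D$, smoothness constant $L$ and Lipschitz constant $G$ reduces to this form by scaling, with $\epsilon$ replaced by $\epsilon/\max\{LD^2,GD\}$. We use one published result: FW minimizes a convex $L$-smooth function over a compact convex set of diameter $D$ to accuracy $\eta$ with $O(1+LD^2/\eta)$ gradient and LMO calls \citep[Theorem~1]{jaggi}.

To use cut and flow we must cut the search space, but the LMO cannot optimize over a slice of $\D$. We therefore cut in an auxiliary space $\R^k$. Define
\begin{gather*}
\Xi(x,p)=f(x)+\tfrac12\norm{Ax-p}^2-\min_z\big\{h(z)+\tfrac12\norm{z-p}^2\big\},\\
\Theta(p)=\min_{x\in\D}\Xi(x,p),\qquad\Gamma(x)=Ax+\partial h(Ax).
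\end{gather*}

\begin{lemma}\label{lem:lift}
The function $\Theta$ is $1$-smooth. For $x\in\D$, the function $\Xi(x,\cdot)$ is convex and attains its minimum value $\phi(x)$ at every point of $\Gamma(x)$. In particular, $\Theta\le\phi(x)$ on $\Gamma(x)$. The union of $\Gamma(x)$ over a segment in $\D$ is connected.
\end{lemma}

Thus $\Gamma(x)$ cannot cross a hyperplane section on which $\Theta$ exceeds the current objective value, however long the DCA steps are. Algorithm~\ref{alg} builds such sections.

\begin{algorithm}[t]
\caption{\dcfw{} with cuts}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\D$, accuracy $\epsilon$, parameter $\eta\in[\epsilon,1]$
\STATE $x\gets x_0$, \ $\B\gets Ax_0+[-3,3]^k$
\LOOP
\STATE $\Sigma\gets\B$ if all sides of $\B$ are at most $\sqrt\eta$; otherwise $\Sigma\gets$ the section of $\B$ bisecting a longest side
\FOR{$p$ in a product grid on $\Sigma$ of spacing at most $\sqrt\eta$ that includes the vertices of $\Sigma$}
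\STATE $x_p\gets$ an $\eta$-minimizer of $f+\frac12\norm{A\cdot-p}^2$ over $\D$, by FW; get $u_p\in\partial h(Ax_p)$
\STATE \textbf{if} $Ax_p+u_p\in\B$ and $\phi(x_p)<\phi(x)$ \textbf{then} $x\gets x_p$
\ENDFOR
\FOR{$i=1,\dots,\lceil(k+2)\eta/\epsilon\rceil$}
\STATE get $u\in\partial h(Ax)$; \ $y\gets$ an $(\epsilon/2)$-minimizer of $f-\ip{u}{A\,\cdot}$ over $\D$, by FW
\STATE \textbf{if} $f(x)-f(y)-\ip{u}{Ax-Ay}\le\epsilon/2$ \textbf{then return} $x$; \textbf{else} $x\gets y$
\ENDFOR
\STATE get $u\in\partial h(Ax)$; cut $\B$ along $\Sigma$ and keep the half containing $Ax+u$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $k\ge1$ and $0<\epsilon\le\eta\le1$. On every instance of rank $k$, Algorithm~\ref{alg} returns $x\in\D$ with $\gap(x)\le\epsilon$ after
\[
O\big((\eta^{-(k-1)/2}+\eta/\epsilon)\log(2/\epsilon)\big)\quad\text{and}\quad O\big((\eta^{-(k+1)/2}+\eta/\epsilon^2)\log(2/\epsilon)\big)
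\]
subgradient calls and LMO calls, respectively. The second bound also covers the evaluations of $f$ and $\nabla f$.
\end{theorem}

\begin{corollary}\label{cor:upper}
For $k\ge2$, $\epsilon\le1$ and $S\ge\epsilon^{-(k-1)/(k+1)}$, accuracy $\epsilon$ can be reached with $O(S\log(2/\epsilon))$ subgradient calls and $O(N_k(S,\epsilon)\log(2/\epsilon))$ LMO calls.
\end{corollary}

\section{Lower Bounds for Rank at Least Five}

Our main result shows that Corollary~\ref{cor:upper} has the best possible exponents when $k\ge5$.

\begin{theorem}\label{thm:lower}
For every $k\ge5$ there are $c,\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $\epsilon^{-(k-1)/(k+1)}\le S<\infty$, then every $(S,N)$-algorithm for accuracy $\epsilon$ on instances of rank $k$ satisfies
\[
N\ge\frac{c\,N_k(S,\epsilon)}{\log^{60}(1/\epsilon)}.
\]
This holds even if $f$ is a known quadratic, $h$ is polyhedral, and $n$ is bounded by a polynomial in $1/\epsilon$.
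\end{theorem}

We have not tried to optimize the power of the logarithm. Table~\ref{tab} lists three points of the trade-off.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Subgradient budget & Subgradient exponent & LMO exponent & Values for $k=9$\\
\midrule
Smallest in \eqref{eq:curve} & $(k-1)/(k+1)$ & $2-2/(k+1)$ & $4/5,\ 9/5$\\
That of \dcfw{} & $1$ & $2-2/(k-1)$ & $1,\ 7/4$\\
Large & $\ge2(k-1)/(k+3)$ & $2-4/(k+3)$ & $\ge4/3,\ 5/3$\\
\bottomrule
\end{tabular}
\caption{Optimal deterministic LMO exponents for rank $k\ge5$, as powers of $1/\epsilon$.}\label{tab}
\end{table}

\begin{remark}[Comparison with \citealp{maskan,lanzhou}]
The first row improves both exponents of \dcfw{}. The table also shows that, for $k\ge5$, no deterministic method is within logarithmic factors of optimal for both oracles. Matching the subgradient count of the first row forces polynomially more LMO calls than in the last row. For $k\ge6$, a method that nearly minimizes LMO calls must even use polynomially more subgradients than \dcfw{}. In the smooth convex case, sliding avoids any such conflict.
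\end{remark}

The proof works in the space of slopes of $h$. A landscape on this space is written as a sum of layers of increasing accuracy. The coarsest layer is placed in $h$, and each finer layer is hidden in a factor of $\D$. We describe the ingredients before normalization. All proofs are in Appendix~\ref{app}.

\subsection{Hiding a Function behind the LMO}

For $x=(z,s,y)\in\R^k\times\R\times\R^{n'}$, let $f_R(x)=Rs+\frac12\norm y^2$.

\begin{lemma}\label{lem:hide}
There is $\gamma=\gamma(k)>0$ with the following property. Let $0<r\le R$, assume $m:=\lfloor\gamma R^2/r^2\rfloor\ge1$, and let $N$ be a nonnegative integer. Let $P:\R^k\to\R$ be $\frac12$-strongly convex, with $|P(u)-\frac12\norm u^2|\le r^2$ for all $u$.

For a suitable $n'=N+O(m(R/r)^k)$, there is an online procedure that answers $N$ LMO calls while reading $P$ only on at most $N/m$ balls of radius $8r$. Its answers are valid for a compact convex set $\mathcal C\ni(0,3R,0)$ of diameter $O(R)$, on which $\norm z\le R+2r$, and
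\begin{equation}\label{eq:value}
\max_{x\in\mathcal C}\big\{\ip uz-f_R(x)\big\}=P(u)\qquad\text{whenever }\norm u\le R-3r.
\end{equation}
\end{lemma}

The set $\mathcal C$ contains many decoy points, which the LMO returns in place of informative ones. The decoys change the optimal value, and the rest of $\mathcal C$ is shaped to cancel this change exactly.

\subsection{Revealing a Landscape at Many Accuracies}

Fix $k\ge5$ and integers $1\le q\le J$, where $J$ exceeds a sufficiently large constant depending on $k$. For $0\le j\le J+1$, set
\[
\rho_j=J^5\,2^{j/2},\qquad M_j=2^{j+\min\{j,q\}},
\]
and let $\ell_j$ be the least power of two that is at least $J\rho_jM_j^{1/(k-1)}$.

Consider a game about unknown functions $U_0,\dots,U_q:\R^k\to\R$. A \emph{request} $(z,j)$ of \emph{level} $j\le q$ asks for the restriction of $U_j$ to $B(z,\rho_j/4)$. Its \emph{price} is $2^{-j}$ if $j<J$, and zero if $j=J$.

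\begin{lemma}\label{lem:game}
An adversary can answer any finite adaptive sequence of requests of total price less than $2^J$, consistently with functions $U_0,\dots,U_q$ that have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $U_1,\dots,U_q$ are $O(J)$-smooth, $U_0$ is $O(J)$-semiconcave, and $|U_j-U_{j+1}|=O(\rho_j^2/J)$ everywhere for $j<q$.
\item $\ip{\nabla U_q(u)}{u}\ge\frac12\norm u^2$ whenever $\norm u\ge J^2\ell_J$.
\item If $u\in J^{-4}\Z^k$ and $(u,0)$ was requested, then some $u'$ with $\norm{u'-u}=J^{-9}$ has $U_0(u')\ge U_0(u)+J^{-9}/5$.
\end{enumerate}
Moreover, the adversary always holds an $O(J)$-smooth provisional version of $U_q$ on $\R^k$, and it answers a request of level $q$ with the version held when the request arrives.
\end{lemma}

Property (iii) says that no lattice point examined at the finest level is close to stationary.

\subsection{The Hard Instance}

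We hide the $q$ differences $U_j-U_{j+1}$ by Lemma~\ref{lem:hide}, and we build $h$ from $U_q$. The prices are chosen so that an LMO call buys the same amount at every level, while a subgradient call has price at most $2^{-q}$.

\begin{lemma}\label{lem:hard}
Let $k\ge5$, let $J$ be sufficiently large, and let $1\le q\le J$. Suppose that
\begin{equation}\label{eq:fit}
J^{35}\,2^{J+2(J+q)/(k-1)}\le1/\epsilon,
\end{equation}
and that $q=J$ or $S\le2^{J+q-1}$. Then every $(S,N)$-algorithm for accuracy $\epsilon$ has $N>2^J/(J^{25}\epsilon)$, even on the restricted instances of Theorem~\ref{thm:lower}.
\end{lemma}

Taking $q=J$ gives the first term of \eqref{eq:curve}. Taking $2^{J+q}$ close to $S$ gives the second.

\section{Conclusions}

For a concave part of fixed rank $k\ge5$, we determined the deterministic LMO complexity of the DC gap, up to logarithmic factors, for every subgradient budget of at least $\epsilon^{-(k-1)/(k+1)}$. Both exponents of \dcfw{} can be improved on this class, but the two counts cannot be minimized together.

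Several cases remain open. For $k=2,3,4$ we prove only the upper bound. The lower bound does not cover randomized algorithms. It also uses the nonsmoothness of $g$ and the exact subdifferential in the definition of the gap, so it does not cover $g$ with a bounded smoothness constant or weaker notions of criticality.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.42959(2027)]{recentA} Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959, 2027.
\bibitem[arXiv:2612.44190(2027)]{recentB} Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. Preprint, arXiv:2612.44190, 2027.
\bibitem[Bollob\'as and Leader(2006)]{bl} B.~Bollob\'as and I.~Leader. The angel and the devil in three dimensions. \emph{J. Combin. Theory Ser. A}, 2006.
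\bibitem[Bubeck and Mikulincer(2020)]{bm} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020. arXiv:2001.02968.
\bibitem[Grimmer and Liu(2026)]{grimmer} B.~Grimmer and N.~Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
\bibitem[Hiriart-Urruty(1991)]{hu} J.-B. Hiriart-Urruty. How to regularize a difference of convex functions. \emph{J. Math. Anal. Appl.}, 1991.
\bibitem[Hollender and Zampetakis(2023)]{hz} A.~Hollender and M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{COLT}, 2023.
\bibitem[Jaggi(2013)]{jaggi} M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Khamaru and Wainwright(2019)]{khamaru} K.~Khamaru and M.~J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. \emph{JMLR}, 2019.
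\bibitem[Konno et~al.(1997)]{konno} H.~Konno, P.~T. Thach, and H.~Tuy. \emph{Optimization on Low Rank Nonconvex Structures}. Kluwer, 1997.
\bibitem[Kutz(2005)]{kutz} M.~Kutz. Conway's angel in three dimensions. \emph{Theoret. Comput. Sci.}, 2005.
\bibitem[Lacoste-Julien(2016)]{lacoste} S.~Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
\bibitem[Lan(2013)]{lan} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem[Lan and Zhou(2016)]{lanzhou} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.}, 2016.
\bibitem[Lasry and Lions(1986)]{ll} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 1986.
\bibitem[Llewellyn et~al.(1989)]{llewellyn} D.~C. Llewellyn, C.~Tovey, and M.~Trick. Local optimization on graphs. \emph{Discrete Appl. Math.}, 1989.
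\bibitem[Maskan et~al.(2025)]{maskan} H.~Maskan, Y.~Hou, S.~Sra, and A.~Yurtsever. Revisiting Frank-Wolfe for structured nonconvex optimization. arXiv:2503.08921, 2025.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Pham Dinh and Souad(1986)]{tao} T.~Pham Dinh and E.~B. Souad. Algorithms for solving a class of nonconvex optimization problems. Methods of subgradients. \emph{North-Holland Mathematics Studies}, 1986.
\bibitem[Pirani(2026)]{pirani} F.~M. Pirani. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319, 2026.
\bibitem[Qu et~al.(2018)]{qu} C.~Qu, Y.~Li, and H.~Xu. Non-convex conditional gradient sliding. \emph{ICML}, 2018.
\bibitem[Sun and Sun(2023)]{sun} K.~Sun and X.~A. Sun. Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. \emph{INFORMS J. Optim.}, 2023.
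\bibitem[Vavasis(1992)]{vavasis92} S.~A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.}, 1992.
\bibitem[Vavasis(1993)]{vavasis93} S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 1993.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:lift}}

\begin{proof}
Let $E(p)=\min_z\{h(z)+\frac12\norm{z-p}^2\}$. Both $E$ and $\Theta+E$ are Moreau envelopes of closed convex functions, the latter of $z\mapsto\min\{f(x):x\in\D,\ Ax=z\}$. Both are therefore convex and $1$-smooth. It follows that $\Theta$ is $1$-smooth and that $\Xi(x,\cdot)$ is convex.

We have $E(p)\le h(Ax)+\frac12\norm{Ax-p}^2$, with equality when $p-Ax\in\partial h(Ax)$. This gives the minimum of $\Xi(x,\cdot)$.

Over a segment, $\Gamma$ has a compact graph and nonempty convex values. If the union of these values split into two disjoint nonempty closed sets, each value would lie in one of them. The segment would then also split into two disjoint nonempty closed sets, which is impossible.
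\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
If the test in line 11 succeeds, then $\gap(x)\le\epsilon/2+\epsilon/2$. If it fails, the convex function $f(\cdot)-h(Ax)-\ip{u}{A\cdot-Ax}$, which majorizes $\phi$ and equals it at $x$, shows that $\phi(y)<\phi(x)-\epsilon/2$ and that $\phi\le\phi(x)$ on $[x,y]$.

The initial box $\B_0$ contains $\Gamma(x)$ for every $x\in\D$. Call the boundary of $\B$ relative to $\B_0$ the \emph{wall}. It is initially empty. A connected subset of $\B_0$ that meets $\B$ and avoids the wall lies in $\B$. We maintain the invariant
\[
\Gamma(x)\subset\B,\qquad\Theta>\phi(x)\text{ on the wall}.
\]
If line 7 accepts $x_p$, then $\Gamma(x_p)$ is convex, meets $\B$, and avoids the wall by Lemma~\ref{lem:lift}. If line 11 accepts $y$, the same argument applies to the connected union of $\Gamma$ over $[x,y]$. Both updates preserve the invariant.

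After the grid search, every grid point $p$ satisfies $\phi(x)\le\Xi(x_p,p)\le\Theta(p)+\eta$. Indeed, if $Ax_p+u_p\in\B$, then $\phi(x)\le\phi(x_p)\le\Xi(x_p,p)$. Otherwise the segment from $p$ to $Ax_p+u_p$ meets the wall at some $p'$. Since $Ax_p+u_p$ minimizes the convex function $\Xi(x_p,\cdot)$, we get
\[
\phi(x)<\Theta(p')\le\Xi(x_p,p')\le\Xi(x_p,p).
\]

Each point of $\Sigma$ is a convex combination of grid points within distance $\sqrt{k\eta}$. By smoothness, $\Theta\ge\phi(x)-(k+2)\eta/2$ on $\Sigma$. Unless the algorithm returns, lines 9--12 decrease $\phi(x)$ by more than $(k+2)\eta/2$. Then $\Theta>\phi(x)$ on $\Sigma$, so $\Gamma(x)$ avoids $\Sigma$. If $\Sigma$ is a section, line 13 preserves the invariant. If $\Sigma=\B$, we have a contradiction, so the algorithm has returned.

The outer loop runs $O(\log(2/\eta))$ times. Each pass treats $O(\eta^{-(k-1)/2})$ grid points at $O(1/\eta)$ LMO calls each, and makes $O(\eta/\epsilon)$ DCA steps at $O(1/\epsilon)$ LMO calls each. Each grid point, DCA step and cut uses $O(1)$ subgradient calls.
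\end{proof}

\subsection{Proof of Corollary~\ref{cor:upper}}

\begin{proof}
Take $\eta=\max\{S^{-2/(k-1)},\epsilon^{4/(k+3)}\}$. Then $\epsilon\le\eta\le\epsilon^{2/(k+1)}$, and both $\eta^{-(k-1)/2}$ and $\eta/\epsilon$ are at most $S$. Also $\eta^{-(k+1)/2}\le\eta/\epsilon^2\le N_k(S,\epsilon)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
We use the following fact. If $F$ is convex and $F-\frac12\norm\cdot^2$ takes values in an interval of length $b$, then every $\xi\in\partial F(u)$ satisfies
\begin{equation}\label{eq:close}
\norm{\xi-u}^2\le2b.
\end{equation}
This is a rearrangement of $F(\xi)\ge F(u)+\ip{\xi}{\xi-u}$.

\paragraph{The compensated function.}
Let $\mathcal N$ be the set of points of $(r/\sqrt k)\Z^k$ of norm at most $R+2r$. Put $\beta=m/R^2\le\gamma/r^2$, and define
\[
L_c(u)=\ip cu-\tfrac12\norm c^2+4r^2,\qquad\Psi(u,\theta)=\theta+\frac\beta2\sum_{c\in\mathcal N}(L_c(u)-\theta)_+^2 .
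\]
In the region $\theta\ge\frac12\norm u^2-3r^2$ we have $L_c(u)-\theta\le7r^2-\frac12\norm{u-c}^2$. So the weight $\lambda_c=\beta(L_c(u)-\theta)_+$ is at most $7\gamma$, and it vanishes unless $\norm{u-c}<4r$. There are $O(1)$ such points $c$. For small $\gamma$, throughout this region,
\[
\sum_c\lambda_c\le\tfrac12,\qquad\partial_\theta\Psi\ge\tfrac12,\qquad0\le\Psi(u,\theta)-\theta\le r^2.
\]
Hence a unique $G(u)\in[P(u)-r^2,P(u)]$ solves $\Psi(u,G(u))=P(u)$. The function $G$ is continuous, $G(u)$ is determined by $u$ and $P(u)$, and
\begin{equation}\label{eq:G}
-2r^2\le G-\tfrac12\norm\cdot^2\le r^2,\qquad-r^2\le G^*-\tfrac12\norm\cdot^2\le2r^2,
\end{equation}
where $G^*$ is the convex conjugate.

We show that $G$ is convex. Fix $u_0$ and $\xi\in\partial P(u_0)$, so that $\norm{\xi-u_0}\le2r$ by \eqref{eq:close}. Take the weights $\lambda_c$ at $(u_0,G(u_0))$ and define $z$ by $\xi=(1-\sum_c\lambda_c)z+\sum_c\lambda_cc$. Then $\norm{z-u_0}\le8r$. Let $\alpha(u)=G(u_0)+\ip z{u-u_0}$.

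The function $\Psi(u,\alpha(u))$ has value $P(u_0)$ and gradient $\xi$ at $u_0$. Near $u_0$, its smoothness constant is at most
\[
\beta\sum_{\norm{c-u_0}\le5r}\norm{c-z}^2=O(\gamma),
\]
which is at most $\frac12$ for small $\gamma$. Strong convexity of $P$ gives $\Psi(u,\alpha(u))\le P(u)$ near $u_0$, and hence $\alpha\le G$ there. A continuous function with a local affine support at every point is convex. (If it exceeded a chord, the last point of maximal excess would have no such support.)

\paragraph{The set.}
Let $\mathcal C$ be the convex hull of the \emph{body}
\[
\mathcal K=\{(z,s,0):\norm z\le R,\ G^*(z)\le Rs\le3R^2\}
\]
and the \emph{decoys}
\[
\big(c,\ (\tfrac12\norm c^2-4r^2)/R,\ R\,e_{c,i}\big),\qquad c\in\mathcal N,\quad1\le i\le m.
\]
The vectors $e_{c,i}$ are orthonormal in $\R^{n'}$, where $n'=N+m|\mathcal N|$, and are chosen below. By \eqref{eq:G}, $(z,3R,0)\in\mathcal K$ for all $\norm z\le R$. The stated size bounds are immediate.

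Let $G_R(u)=\max_{\norm z\le R}\{\ip uz-G^*(z)\}$. By \eqref{eq:close} and \eqref{eq:G}, $G_R(u)=G(u)$ when $\norm u\le R-3r$. If the decoys at $c$ carry total weight $\lambda_c$, their contribution to $\frac12\norm y^2$ is at least $\lambda_c^2/(2\beta)$, with equality for equal weights. The left side of \eqref{eq:value} is therefore
\[
\max_{\lambda\ge0,\ \sum_c\lambda_c\le1}\Big\{G(u)+\sum_c\Big[\lambda_c(L_c(u)-G(u))-\frac{\lambda_c^2}{2\beta}\Big]\Big\}.
\]
The weights $\lambda_c=\beta(L_c(u)-G(u))_+$ are feasible and maximize each term. The value is $\Psi(u,G(u))=P(u)$.

\paragraph{The oracle.}
Write a call as the maximization of $\ip uz+\tau s+\ip wy$. We choose $e_{c,i}$ when its decoy is first returned, orthogonal to all vectors already chosen and to all $w$ queried so far, including the current one. Unused vectors are chosen in the same way at the end. Thus the value of every decoy is known at every call, because $\ip w{e_{c,i}}=0$ for decoys not yet returned.

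If $\tau\ge0$, a best point of $\mathcal K$ is $(z,3R,0)$ with $z$ maximizing $\ip uz$ on the ball of radius $R$. We can then answer without reading $P$.

If $\tau<0$, scale the query so that $\tau=-R$. The best value on $\mathcal K$ is $G_R(u)$, and an unreturned decoy at $c$ has value $L_c(u)$. Let $\bar u$ be the projection of $u$ onto the ball of radius $R$. Move from $\bar u$ toward $u$ by distance $\min\{r,\norm{u-\bar u}\}$, and let $c\in\mathcal N$ be a nearest lattice point. Then $\norm{c-\bar u}\le2r$ and $\norm{u-c}\le\max\{\norm{u-\bar u},r\}$. By \eqref{eq:G},
\[
L_c(u)=\tfrac12\norm u^2-\tfrac12\norm{u-c}^2+4r^2\ge\tfrac12\norm u^2-\tfrac12\norm{u-\bar u}^2+r^2\ge G_R(u).
\]
If some decoy at $c$ is unreturned, the maximum over $\mathcal C$ is attained at a decoy, and we return a best one.

Otherwise we read $P$ on $B(c,8r)$, unless we have already done so. By \eqref{eq:G}, every maximizer $z$ in $G_R(u)$ lies within $\sqrt6\,r$ of $\bar u$, and $G^*(z)$ is determined by the values of $G$ within $\sqrt6\,r$ of $z$. Since $2+2\sqrt6<8$, we can find a best point of $\mathcal K$ and compare it with the decoys.

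A ball is read only after all $m$ decoys at its center have been returned. So at most $N/m$ balls are read.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:game}}

\begin{proof}
The adversary maintains a landscape that drains toward one point, the \emph{head}. Requests become obstacles, and the head moves and descends while avoiding them. The assumption $k\ge5$ gives $M_j^{1/(k-1)}\le2^{j/2}$. Consequently
\begin{equation}\label{eq:scales}
\ell_j\le2\rho_j^2/J^4,\qquad d_j:=4\sqrt k\,(j+1)\,\ell_{j+1}=O(\rho_j^2/J^3)\qquad(0\le j\le J).
\end{equation}

\paragraph{Step 1: rounds and moves.}
Requests are grouped into rounds $t=1,2,\dots$. A round closes as soon as it contains $2^j$ requests of level $j$ for some $j<J$. In particular, a request of level $0$ closes its round. Each closed round has price at least $1$, so fewer than $2^J$ rounds close. When round $t$ closes, the adversary makes \emph{moves} of levels $0,1,\dots,\nu$ in this order, where $2^\nu$ is the largest power of two dividing $t$. Note that $\nu<J$.

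The state consists of a head $p$, a height $v$, a list of open balls called \emph{obstacles}, and a family of quadratic functions called \emph{wells}. A \emph{cube} means a half-open dyadic subcube of $[0,\ell_J)^k$ of side at least $1$. The \emph{mass} of a cube is the integral over it of
\[
\omega=\sum_{\text{obstacles }B(z,\rho)}\rho^{-1}\,\mathbf 1_{B(z,3\rho)}.
\]
A move of level $j$ has three parts.
\begin{enumerate}[label=(\alph*)]
\item Add the obstacle $B(z,\rho_j)$ for every request $(z,i)$ with $i\le j$ in the last $2^j$ rounds. There are at most $2M_j$ such requests. Call the obstacles that were present before this move \emph{old}.
\item Start from the cube of side $\ell_{j+1}$ that contains the head. Pass repeatedly to a child of least mass until reaching a unit cube. Its center becomes the head. Decrease $v$ by $2d_j$.
\item With $\kappa_j=J+1-j$, add all wells
\[
u\mapsto v+a+\tfrac{\kappa_j}2\norm{u-c}^2
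\]
such that $0\le a\le d_j$ and the \emph{center} $c$ is joined to the head by a path of length at most $a$ that avoids the old obstacles. We call $v+a$ the height of the well.
\end{enumerate}
Before the first round, set $v=0$, put the head at the center of $[0,1)^k$, and perform part (c) with $j=J$ and no obstacles. We count this as a move of level $J$.

The schedule has the following property. Any run of consecutive moves with levels below $i$ contains at most $2^{i-j}$ moves of each level $j<i$.

\paragraph{Step 2: the head stays in light cubes.}
Call a point of $[0,\ell_J)^k$ \emph{clear} if every cube containing it, of side $\ell$, has mass at most $2J^{-2}\ell^{k-1}$. We claim that the head is clear after every move.

We use induction on the moves and, within a move of level $j<J$, on decreasing $\ell$. Let $Q$ be the cube of side $\ell$ containing the new head. If $\ell<\ell_{j+1}$, then $Q$ was chosen as a lightest child. Its mass is at most
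\[
2^{-k}\cdot2J^{-2}(2\ell)^{k-1}=J^{-2}\ell^{k-1}.
\]
Otherwise, let $i\le J$ be the largest index with $\ell_i\le\ell$, so that $i>j$. Moves of level below $i$ keep the head in its cube of side $\ell$. The last move of level at least $i$ was either the initial move or chose $Q$ as a lightest child. So $Q$ then had mass at most $J^{-2}\ell^{k-1}$. The mass added since is at most
\[
\sum_{i'<i}2^{i-i'}\cdot2M_{i'}\cdot O(\rho_{i'}^{k-1})=O(M_i\rho_i^{k-1})=O\big((\ell_i/J)^{k-1}\big)\le J^{-2}\ell^{k-1}.
\]
This proves the claim. The head is then also clear for every earlier list of obstacles.

\paragraph{Step 3: clear points are well connected.}
Fix a list of obstacles. We claim that a clear point lies outside all of them, and that two clear points in a cube of side $\ell$ are joined by a path of length at most $4\sqrt k\,\ell$ that avoids them.

First, the unit cube of a clear point misses $B(z,2\rho)$ for every obstacle $B(z,\rho)$. Otherwise its ancestor of side $\ell'\in(\rho/(2\sqrt k),\rho/\sqrt k]$ would lie in $B(z,3\rho)$. That cube would have mass at least $(\ell')^k/\rho>(\ell')^{k-1}/(2\sqrt k)$, which is too large.

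For each of the two points, take the chain of cubes of sides $1,2,\dots,\ell$ containing it. Choose an independent uniform point in each cube, using the same point for the common last cube. Join the chosen points in order along both chains.

Consider a segment between the points chosen in a cube $Q$ of side $\ell'$ and in its child. Its length is at most $\sqrt k\,\ell'$. Each fixed convex combination of its endpoints lies in $Q$ and has density at most $(4/\ell')^k$, because one coefficient is at least $\frac12$. The expected integral of $\omega$ along the segment is thus $O(J^{-2})$. There are $O(J)$ segments, so some choice has total integral less than $1$.

This polygon starts outside every $B(z,2\rho)$. Entering $B(z,\rho)$ would contribute at least $1$ to the integral, so the polygon avoids all obstacles. Joining its ends to the two given points inside their unit cubes gives the required path.

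\paragraph{Step 4: the landscape drains.}
Let $W$ be the pointwise minimum of all wells added so far. The family of wells is compact, since limits of paths of bounded length still avoid the open obstacles. Call a well \emph{active} at $y$ if it attains $W(y)$. We claim that
\begin{equation}\label{eq:drain}
\text{if }\norm{y-p}\ge1,\text{ every well active at }y\text{ has gradient of norm at least }1\text{ at }y.
\end{equation}
If the well has $a>0$, slide its center toward the head of its move along its path by a small length $\tau$, stopping if that head is reached, and replace $a$ by $a-\tau$. This gives another well. Its value at $y$ exceeds the original by at most $-\tau+\tau\kappa_j\norm{y-c}+\kappa_j\tau^2/2$. Hence $\kappa_j\norm{y-c}\ge1$.

If $a=0$, the center $c$ is the head of that move. For the latest move, the claim follows from $\kappa_j\ge1$. For an earlier move, let $i$ be the level of the next one. By Steps 2 and 3, $c$ is joined to the next head by an admissible path of length at most $d_i$. So there is a well centered at $c$ whose height is lower by at least $d_i$. Since $d_i\ge\kappa_i$, the first well can be active only if $\norm{y-c}\ge1$. This proves \eqref{eq:drain}.

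Let $K=2(J+1)$, so that $W$ is $(K/2)$-semiconcave, and define
\[
V(u)=\max_y\big\{W(y)-\tfrac K2\norm{y-u}^2\big\}.
\]
The function $V(u)+\frac K2\norm u^2$ is the conjugate of the $(K/2)$-strongly convex function $\frac K2\norm\cdot^2-W$, evaluated at $Ku$. So $V$ is $K$-smooth. A point $y$ is the maximizer exactly when $K(y-u)$ is a supergradient of $W$ at $y$, and then $\nabla V(u)=K(y-u)$. The supergradients of $W$ at $y$ are the convex combinations of gradients of active wells. Moves can only decrease $W$ and $V$.

We claim that
\begin{equation}\label{eq:descent}
\text{if }\norm{u-p}\ge2,\text{ then }V(u+b)+\tfrac14\norm b<V(u)\text{ for some }\norm b\le1.
\end{equation}
This is immediate if $\norm{\nabla V(u)}>\frac14$. Otherwise the maximizer $y$ satisfies $\norm{y-u}\le1/(4K)$ and $V(u)\ge W(y)-1/(32K)$. At $y$, the function $W$ has a supergradient of norm at most $\frac14$ and, by \eqref{eq:drain}, one of norm at least $1$. By convexity it has a supergradient $\xi$ of norm exactly $1$. For $u'=y-\xi/K$ we get $V(u')=W(y)-1/(2K)$ and $\norm{u'-u}\le5/(4K)$. Thus $b=u'-u$ satisfies \eqref{eq:descent}.

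\paragraph{Step 5: a move has a small and local effect.}
We claim that there is $\delta_j=O(\rho_j^2/J^2)$ such that a move of level $j<J$ decreases $V$ by at most $\delta_j$, and changes $V$ only within distance $3\sqrt{\delta_j}$ of the centers of its wells.

Call the last earlier move of level greater than $j$ the \emph{parent}. The heads of the two moves lie in one cube of side $\ell_{j+1}$, and both are clear for the old obstacles of the parent. By Step 3, every center $c$ of the present move is joined to the parent's head, avoiding those obstacles, by a path of length at most
\[
d_j+4\sqrt k\,\ell_{j+1}\le\min\{2d_j,d_{j+1}\}.
\]
So the parent has a well centered at $c$. Its curvature is at most $\kappa_j-1$. Its height exceeds the new value of $v$ by at most
\[
\delta_j:=2d_j+\sum_{i\le j}2^{j+1-i}\cdot2d_i=O(\rho_j^2/J^2),
\]
by the schedule and \eqref{eq:scales}. Every new well with center $c$ is therefore at least $W_{\rm old}-\delta_j+\frac12\norm{\cdot-c}^2$. This bounds the decrease of $W$, and hence of $V$.

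Suppose that $V(u)$ changes, and let $y$ be its old maximizer. Then $W(y)$ changes, so $\norm{y-c}^2<2\delta_j$ for some new center $c$. The parent's well gives $W_{\rm old}(y)\le v+(J+1)\delta_j$, while $W_{\rm old}(u)\ge v$. By maximality,
\[
\tfrac K2\norm{y-u}^2\le W_{\rm old}(y)-W_{\rm old}(u)\le(J+1)\delta_j.
\]
So $\norm{y-u}^2\le\delta_j$ and $\norm{u-c}\le3\sqrt{\delta_j}$, as claimed.

\paragraph{Step 6: requested regions settle.}
We claim that after a request $(z,i)$, the total decrease of $V$ on $B(z,\rho_i/2)$ is $O(\rho_i^2/J)$. We also claim that $V$ does not change there after the first subsequent move of level $i$.

Up to and including that move, or until the end if there is none, there are at most $2^{i-j}$ moves of each level $j\le i$ and none of higher level. By Step 5, they decrease $V$ by $O(\rho_i^2/J)$ in total.

Consider a later move, of level $j$. The ball $B(z,\rho_i)$ is an old obstacle for it. If $j>i+1$, the move is immediately preceded by one of level $j-1$, so $B(z,\rho_{j-1})$ is an old obstacle too. In either case its centers avoid a ball $B(z,\rho)$ with $\rho\ge\max\{\rho_i,\rho_j/\sqrt2\}$. Since $3\sqrt{\delta_j}=O(\rho/J)<\rho/2$, the move does not change $V$ on $B(z,\rho_i/2)$.

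\paragraph{Step 7: the functions $U_1,\dots,U_q$.}
For each $1\le j\le q$, fix a smooth partition of unity $(\pi_\alpha)$ on $\R^k$. Choose it so that the supports have diameter at most $\rho_j/4$ and overlap $O(1)$ times, and so that the first and second derivatives are $O(\rho_j^{-1})$ and $O(\rho_j^{-2})$. Define
\[
U_j=\sum_\alpha\pi_\alpha V_\alpha,
\]
where $V_\alpha$ equals the current $V$ until $\alpha$ is \emph{frozen}, and is kept fixed afterwards. On a request $(z,j)$, before any move that it triggers, freeze every $\alpha$ whose support meets $B(z,\rho_j/4)$. This fixes $U_j$ on that ball, and the adversary reveals it. The current $U_q$ is the provisional version in the statement.

At any time, $\Delta_\alpha=V_\alpha-V$ is nonnegative and $2K$-smooth on $\R^k$, so $\norm{\nabla\Delta_\alpha}^2\le4K\Delta_\alpha$. By Step 6, $\Delta_\alpha=O(\rho_j^2/J)$ on the support of $\pi_\alpha$. Applying the product rule to $U_j-V=\sum_\alpha\pi_\alpha\Delta_\alpha$ gives
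\begin{equation}\label{eq:snap}
|U_j-V|=O(\rho_j^2/J),\qquad\norm{\nabla U_j-\nabla V}=O(\rho_j),\qquad U_j\text{ is }O(J)\text{-smooth}.
\end{equation}
This proves the parts of (i) that do not involve $U_0$.

All centers have norm $O(J\ell_J)$. By Step 4, $\nabla V(u)=K(y-u)=\bar\kappa(y-\bar c)$ for some $\bar\kappa\in[1,K/2]$ and some convex combination $\bar c$ of centers. Eliminating $y$ gives
\[
\nabla V(u)=\frac{\bar\kappa}{1-\bar\kappa/K}\,(u-\bar c).
\]
The scalar factor is at least $1$. Together with \eqref{eq:snap} and $\rho_q\le\ell_J$, this proves (ii).

\paragraph{Step 8: the function $U_0$.}
From now on $V$ and $p$ denote the final landscape and head. The function $V$ may have saddle points and maxima. We replace them by concave kinks that avoid the lattice $J^{-4}\Z^k$.

Fix a smooth function $\zeta:\R\to\R$ with $\zeta(t)=t$ for $|t|\le3K$, $0\le\zeta'\le1$, $|\zeta|=O(K)$ and $|\zeta''|=O(1/K)$. For $\norm b\le1$, put
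\[
Y_b(u)=\zeta\big(V(u+b)-V(u)\big)+\tfrac14\norm b,\qquad Y=\min_{\norm b\le1}Y_b.
\]
Each $Y_b$ is bounded by $O(K)$, is $K$-Lipschitz, and is $K'$-smooth for a common $K'=O(K)$ with $K'\ge K$. For $w\in J^{-4}\Z^k$, let $b$ be the lexicographically first minimizer at $w$, and let $\xi_w=\nabla Y_b(w)$. We claim that
\begin{equation}\label{eq:slope}
\norm{\nabla V(w)+\xi_w}\ge\tfrac14\qquad\text{if }\norm{w-p}\ge2.
\end{equation}
This is immediate if $\norm{\nabla V(w)}\ge2K$. Otherwise all arguments of $\zeta$ at $w$ have absolute value less than $3K$. Then $b\ne0$ by \eqref{eq:descent}, and $\nabla V(w)+\xi_w=\nabla V(w+b)$. Shortening $b$ cannot improve the minimum, so $\ip{\nabla V(w+b)}{b}\le-\frac14\norm b$. This proves \eqref{eq:slope}.

Define $U_0=V+Z$, where
\[
Z(u)=\min_{w\in J^{-4}\Z^k}\big\{Y(w)+\ip{\xi_w}{u-w}+K'\norm{u-w}^2\big\}.
\]
The term indexed by $w$ is at least $Y(u)+\frac{K'}2\norm{u-w}^2$. The term of a nearest lattice point is at most $Y(u)+O(KJ^{-4})$. So only points $w$ within distance $1$ of $u$ matter, and $|Z|=O(K)$. The function $Z$ is $2K'$-semiconcave. With \eqref{eq:snap}, this completes (i).

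The value $U_0(u)$ depends only on $V$ within distance $3$ of $u$. A request $(z,0)$ triggers a move of level $0$, after which $V$ is final on $B(z,\rho_0/2)$ by Step 6. The adversary answers this request after making its moves.

Finally, let $w$ be a lattice point and let $\norm{u-w}\le t:=J^{-9}$. Every term of $Z(u)$ with index other than $w$ is at least
\[
Y(w)-Kt+K'J^{-8}/8\ge Y(w)+Kt.
\]
Hence $Z(w)=Y(w)$ and $Z(u)\ge Z(w)+\ip{\xi_w}{u-w}$. If $(w,0)$ was requested, then $B(w,\rho_0)$ is an obstacle, so $\norm{w-p}\ge\rho_0$ by Step 3. By \eqref{eq:slope}, a step of length $t$ along $\nabla V(w)+\xi_w$ increases $U_0$ by at least $t/4-Kt^2/2\ge t/5$. This proves (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

\begin{proof}
Suppose that $N\le2^J/(J^{25}\epsilon)$. We simulate the algorithm against the adversary of Lemma~\ref{lem:game}, and then build an instance that is consistent with all answers and on which the output fails. If the algorithm tries to exceed either budget, we stop and complete the instance in the same way, which is already a contradiction.

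\paragraph{The instance.}
Let $R=\lfloor J^{-7}\epsilon^{-1/2}\rfloor$. Condition \eqref{eq:fit} gives $R\ge J^4\ell_J$. For $0\le j<q$, set $r_j=\rho_j/J\le R/J^6$, and define
\[
P_j=\tfrac12\norm\cdot^2-\frac{U_j-U_{j+1}}{J^2},\qquad H=\tfrac q2\norm\cdot^2+\frac{U_q}{J^2}.
\]
By (i), $P_j$ satisfies the hypotheses of Lemma~\ref{lem:hide} with $r=r_j$. Also $H$ is $(q/2)$-strongly convex and $2q$-smooth, and so is its provisional version.

Let $\mathcal C_j$ be the set that Lemma~\ref{lem:hide} produces for $P_j$. For $x=(x^0,\dots,x^{q-1})$ with $x^j=(z^j,s^j,y^j)$, put
\[
\D=\prod_{j<q}\mathcal C_j,\qquad f(x)=\sum_{j<q}f_R(x^j),\qquad z(x)=\sum_{j<q}z^j.
\]
The initial point has all components equal to $(0,3R,0)$. With $r=r_{q-1}$, the identities \eqref{eq:value} add up to
\begin{equation}\label{eq:dual}
F(u):=\max_{x\in\D}\big\{\ip u{z(x)}-f(x)\big\}=H(u)-\frac{U_0(u)}{J^2}\qquad\text{for }\norm u\le R-3r.
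\end{equation}

Let $\mathcal Q=[-2R,2R]^k$. We take $g(x)=\tilde h(z(x))$, where $\tilde h$ is a maximum of finitely many affine \emph{pieces}. These are the \emph{lattice pieces}
\[
z\mapsto\ip uz-H(u),\qquad u\in\mathcal Q\cap J^{-4}\Z^k,
\]
and extra pieces added below to break ties. Every piece has its slope in $\mathcal Q$. Every piece also has an \emph{origin}: a lattice piece whose slope and intercept each differ from its own by less than $\sigma:=J^{-13}/R$. A lattice piece is its own origin.

\paragraph{LMO calls.}
A call on $\D$ splits into one call on each factor, which we answer by Lemma~\ref{lem:hide}. To read $P_j$ on $B(c,8r_j)$, we make the requests $(c,j)$ and $(c,j+1)$. Since $r_j^2=J^82^j$, the total price of these requests is
\[
\sum_{j<q}O\big(2^{-j}Nr_j^2/R^2\big)=O(J^9N/R^2)=O(2^J/J^2).
\]

\paragraph{Subgradient calls.}
Given $z$, find the maximizer $u^\circ$ of $\ip uz-H(u)$ over $\mathcal Q$ using the provisional $U_q$, and request $(u^\circ,q)$. The final $H$ agrees with the provisional one near $u^\circ$. By concavity, $u^\circ$ is also the maximizer for the final $H$.

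Rounding $u^\circ$ to the lattice preserves the coordinates equal to $\pm2R$, and the partial derivatives in the other coordinates vanish. So rounding loses at most $qkJ^{-8}$ in value. By strong concavity, every lattice piece that is within $J^{-8}$ of the largest lattice piece at $z$ has a slope $u$ with
\begin{equation}\label{eq:near}
\norm{u-u^\circ}=O(J^{-4}).
\end{equation}
The request therefore reveals all pieces that are maximal at $z$.

We maintain that exactly one piece is maximal at each queried point, and we answer with its value and slope. If two distinct pieces $a,a'$ are maximal at the new point $z$, add the piece $(1-\tau)a+\tau a'+\tau'$, with $\tau\in(0,1)$ and $\tau'>0$, and give it the origin of $a$. It is the unique maximal piece at $z$. At each earlier query, at most one of $a,a'$ is maximal, so $(1-\tau)a+\tau a'$ is strictly below the maximum there. Choosing first $\tau$ and then $\tau'$ small enough preserves all earlier answers and the closeness to the origin.

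\paragraph{The output.}
When the algorithm returns $x$, treat $z=z(x)$ as one more subgradient call. Then $\tilde h$ is differentiable at $z$. Let $u$ be the slope of the origin of the maximal piece, and make a last request $(u,0)$.

The subgradient calls have total price zero if $q=J$, and at most $(S+1)2^{-q}\le2^{J-1}+1$ otherwise. So all requests together cost at most $2^{J-1}+2+O(2^J/J^2)<2^J$. Lemmas~\ref{lem:hide} and~\ref{lem:game} now fix an instance consistent with every answer. If $x\notin\D$, the algorithm has failed. Assume that $x\in\D$, so that $\norm z\le q(R+2r)\le2qR$.

Let $u^\circ$ be the maximizer associated with this $z$. Optimality and $0\in\mathcal Q$ give $\ip z{u^\circ}\ge\ip{\nabla H(u^\circ)}{u^\circ}$. By (ii), either $\norm{u^\circ}<J^2\ell_J\le R/J^2$, or
\[
\norm{u^\circ}\le\frac{R+2r}{1+1/(2J^3)}.
\]
Since $r\le R/J^6$, both cases give $\norm{u^\circ}\le R-5r$. In particular $u^\circ$ is interior to $\mathcal Q$, and $z=\nabla H(u^\circ)$.

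The lattice piece of slope $u$ is within $\sigma(1+\norm z)\le J^{-8}$ of the maximum at $z$, so \eqref{eq:near} holds. Take $u'$ from (iii) and write $t=J^{-9}$. Both $u$ and $u'$ have norm at most $R-3r$. Using $f(x)\ge\ip{u'}z-F(u')$ and \eqref{eq:dual}, we obtain
\begin{align*}
f(x)-\ip uz+F(u)&\ge\ip{u'-u}{\nabla H(u^\circ)}-H(u')+H(u)+\frac{U_0(u')-U_0(u)}{J^2}\\
&\ge-O(qJ^{-4}t)-qt^2+\frac t{5J^2}\ \ge\ \frac1{6J^{11}}.
\end{align*}
The gap at $x$ is the left side with $u$ replaced by $\nabla\tilde h(z)$. This replacement changes it by at most $4qR\sigma\le4J^{-12}$. Hence $\gap(x)\ge1/(7J^{11})$.

\paragraph{Normalization.}
The map $Ax=z(x)/\sqrt q$ has orthonormal rows, and $f$ is a fixed $1$-smooth convex quadratic. The diameter of $\D$ and the Lipschitz constant of $g$ are $O(\sqrt J\,R)$, so both are at most $D:=JR$. Dividing all lengths by $D$ and all function values by $D^2$ gives an instance as in Definition~\ref{def:model}. This scaling is fixed before the simulation. The gap at the output becomes at least
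\[
\frac1{7J^{13}R^2}\ge\frac{J\epsilon}7>\epsilon,
\]
which is a contradiction. The dimension is polynomial in $1/\epsilon$ by Lemma~\ref{lem:hide}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\Lambda=\log_2(1/\epsilon)$ and $\epsilon'=\epsilon\Lambda^{35}$. Both choices of $J$ below satisfy $J\le\Lambda$ and tend to infinity as $\epsilon\to0$, uniformly in $S$.

First take the largest $J$ with $2^{J(k+3)/(k-1)}\le1/\epsilon'$, and let $q=J$. Then \eqref{eq:fit} holds. For every finite $S$, Lemma~\ref{lem:hard} gives
\[
N\ge\tfrac12\,\Lambda^{-60}\,\epsilon^{-2(k+1)/(k+3)}.
\]
This proves the theorem when $S\ge\epsilon^{-2(k-1)/(k+3)}$, since the first term of \eqref{eq:curve} then dominates.

For smaller $S$, take the largest $J$ with $2^J(4S)^{2/(k-1)}\le1/\epsilon'$. The hypothesis $S\ge\epsilon^{-(k-1)/(k+1)}$ implies $2^J\le S$. Let $q'$ be the least integer with $2^{J+q'-1}\ge S$. Then $q'\ge1$ and $2^{J+q'}\le4S$. With $q=\min\{q',J\}$, all hypotheses of Lemma~\ref{lem:hard} hold, and
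\[
N\ge\tfrac14\,\Lambda^{-60}\,\epsilon^{-2}S^{-2/(k-1)}.
\]
Averaging the two bounds completes the proof.
\end{proof}

\end{document}
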